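\documentclass{llncs}
\usepackage{amsmath,amssymb}
\usepackage[ruled]{algorithm2e}
\usepackage{natbib}
\newcommand{\Sw}{\mathcal{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hl}{\hat{\ell}}
\newcommand{\hR}{\widehat{R}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Beyond the Minimax Bound for Learning with Semi-Bandit Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We study online combinatorial optimization with semi-bandit feedback, where actions are $d$-dimensional binary vectors with at most $m$ ones. The $O(m\sqrt{dT\log d})$ regret bound of Neu and Bart\'ok can be lowered to the minimax rate $O(\sqrt{mdT})$, and we go past this rate in two respects. First, for every decision set we give an oracle-efficient algorithm whose regret is $O\bigl(\sqrt{dT(m\log(ed/m)+\beta\log(1/\delta))}\bigr)$ with probability $1-\delta$, where $\beta\le2m$ is the largest Hamming length of an edge of the decision polytope. For matroids this reduces the confidence term by a factor of order $\sqrt m$, and we prove a matching lower bound. Second, we give a family of shortest path problems on which non-oblivious environments force regret $\Omega(\sqrt{mdT})$, while an efficient algorithm achieves $O(d^{-c}\sqrt{mdT}\log(dT))$ against oblivious ones, for an absolute constant $c>0$.

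\medskip\noindent\textbf{Keywords:} bandit problems, online learning, combinatorial optimization, dependent rounding, oblivious adversaries
\end{abstract}

\section{Introduction}
Online combinatorial optimization is the repeated game shown in Figure~\ref{fig:protocol}. The learner has a decision set $\Sw\subseteq\{0,1\}^d$ whose elements have at most $m\le d$ ones. We assume that $|\Sw|\ge2$ and that every coordinate is used by some action. The environment is \emph{non-oblivious} if its losses may depend on the learner's earlier actions, and \emph{oblivious} if they are fixed in advance. The regret against an action $v$ and the expected regret are
\[
\hR_n(v)=\sum_{t=1}^n(V_t-v)^\top\ell_t,\qquad R_T=\max_{v\in\Sw}\E\bigl[\hR_T(v)\bigr].
\]
An algorithm is \emph{oracle-efficient} if it runs in polynomial time given a routine that minimizes linear functions over $\Sw$.

\begin{figure}[t]
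\fbox{\begin{minipage}{.96\textwidth}
\textbf{For $t=1,\dots,T$:}
\begin{enumerate}
\item The environment fixes $\ell_t\in[0,1]^d$ without revealing it.
\item The learner draws an action $V_t\in\Sw$ and pays $V_t^\top\ell_t$.
\item The learner sees $\ell_{t,i}$ for those $i$ with $V_{t,i}=1$.
\end{enumerate}
\end{minipage}}
\caption{Learning with semi-bandit feedback.}\label{fig:protocol}
\end{figure}

\citet{NB13} combined Follow-the-Perturbed-Leader with geometric resampling. Their main theorem gives an oracle-efficient algorithm with $R_T\le3m\sqrt{dT(\log d+1)}$ against non-oblivious environments. Mirror descent attains $O(\sqrt{mdT})$, which is optimal in the worst case over decision sets \citep{ABL14}, and the ellipsoid method makes it oracle-efficient. Perturbation methods now reach the same rate on matroids \citep{CH26}. \citet{ZLW19} replaced $\sqrt{md}$ by a quantity that depends on $\Sw$, and noted that no general lower bound for this quantity was known.

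High-probability bounds for geometric resampling were given by \citet{NB16}. Implicit exploration \citep{KNVM14,Neu15}, with a union bound over the coordinates, gives $O(\sqrt{mdT\log(d/\delta)})$. This is the best bound we know for an efficient algorithm on general decision sets. The bounds of \citet{FRSS22} depend more finely on $\Sw$, but they scale with $\sqrt{\log|\Sw|}$ and their algorithm enumerates $\Sw$.

Since the worst-case expected regret is settled, any further gain must concern the tails of the regret or the structure of $\Sw$. Two questions arise:
\begin{itemize}
\item Must the confidence term $\log(1/\delta)$ be multiplied by $md$? It must when $\Sw$ consists of disjoint blocks \citep{GL16}, but most decision sets leave much more freedom in how actions are sampled.
\item Can $\sqrt{mdT}$ be beaten on a set whose $d$ coordinates all play the same role? The set-dependent bound of \citet{ZLW19} gives no gain on such sets when $m\le d/2$.
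\end{itemize}

In this paper, we answer both. Theorem~\ref{thm:main} holds for \emph{every decision set and every non-oblivious environment}. It recovers the known rate $O(\sqrt{mdT})$ in expectation, and it replaces $md$ in the confidence term by $\beta d$, where $\beta$ is the length of the longest edge of the decision polytope. Theorem~\ref{thm:lower} shows that this term is optimal for matroids and for every even value of $\beta$. Theorem~\ref{thm:obl} then uses this algorithm as a subroutine to \emph{beat $\sqrt{mdT}$ by a polynomial factor} against oblivious environments, on a symmetric family of networks where no algorithm can do so against non-oblivious ones. This last result concerns a specific family, and its exponent is very small. To our knowledge, it is the first polynomial separation between the two kinds of environment in this problem. For $m=1$, adaptivity is known to cost a logarithmic factor in high-probability bounds \citep{BCC26}.

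\section{Action sampling by edge rounding}\label{sec:round}
To see the idea, let $\Sw$ describe $m$ separate bandit problems. The marginal probabilities of the arms determine the expected regret, but not its tails. If the $m$ arms are drawn using one shared random number, their estimation errors can all be large together. If they are drawn independently, this is exponentially unlikely. We want such a decorrelated draw on every decision set.

Let $P$ be the convex hull of $\Sw$, and let $\beta$ be the maximum of $\|u-v\|_1$ over the edges $[u,v]$ of $P$. Always $\beta\le2m$, and $\beta\le2$ for the bases or the independent sets of a matroid. Given $x\in P$, we repeat the following steps until $x$ is a vertex.

\begin{center}\fbox{\begin{minipage}{.88\textwidth}
\begin{enumerate}
\item Take an edge $[u,v]$ of the smallest face containing $x$, and let $z=u-v$.
\item Find the two endpoints of the segment $P\cap(x+\mathbb{R}z)$.
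\item Replace $x$ by a random endpoint, chosen so that its mean is $x$.
\end{enumerate}
\end{minipage}}\end{center}

Each step lowers the dimension of the face, so after at most $d$ steps we obtain an action $V$ with $\E[V]=x$. For matroids this is randomized pipage rounding \citep{AS04,CVZ10}, a form of which was used for bandits with multiple plays by \citet{UNK10}. The next inequality has the same form as that of \citet{Fin92}. Its proof follows the concavity method of \citet{HO14}.

\begin{lemma}\label{lem:round}
For any functions $f_1,\dots,f_d:\{0,1\}\to(0,\infty)$,
\[
\E\Bigl[\prod_if_i(V_i)^{1/\beta}\Bigr]\le\prod_i\bigl(\E[f_i(V_i)]\bigr)^{1/\beta}.
\]
\end{lemma}
\begin{proof}
Let $F(x)=\prod_i((1-x_i)f_i(0)+x_if_i(1))^{1/\beta}$. Along an edge direction at most $\beta$ factors vary. Hence $F$ is a constant times the geometric mean of $\beta$ positive affine functions, and so it is concave in that direction. By Jensen's inequality, no step increases the expectation of $F$.\qed
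\end{proof}

\section{An efficient algorithm with optimal confidence term}\label{sec:alg}
Algorithm~\ref{alg} combines edge rounding with the regularizer of \citet{ABL14} and with implicit exploration.

\begin{algorithm}[t]
\caption{Regularized leader with edge rounding}\label{alg}
\textbf{Input}: $T$, $\gamma\in(0,1]$\;
\For{$t=1,\dots,T$}{
Let $q_t$ minimize $\sum_{n<t}\hl_n^\top q-2\sqrt T\sum_i\sqrt{q_i}$ over $q\in P$\;
Compute $x_t\in P$ with $\|x_t-q_t\|_\infty\le\gamma/2$\;
Draw $V_t$ by edge rounding from $x_t$ and play it\;
Set $\hl_{t,i}=V_{t,i}\ell_{t,i}/(x_{t,i}+\gamma)$ for all $i$\;
}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $A=3\sqrt{mdT}+2\gamma dT$ and $\delta\in(0,1)$. Against any non-oblivious environment, Algorithm~\ref{alg} satisfies $R_T\le A$. For each fixed $v\in\Sw$, with probability at least $1-\delta$,
\begin{equation}\label{eq:fixed}
\hR_T(v)\le A+\frac{4\beta\log(1/\delta)}{\gamma}.
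\end{equation}
Moreover, with probability at least $1-\delta$,
\begin{equation}\label{eq:all}
\max_{n\le T}\max_{v\in\Sw}\hR_n(v)\le A+\frac{m\log(ed/m)+4\beta\log(2/\delta)}{\gamma}.
\end{equation}
In particular, tuning $\gamma$ gives regret $O\bigl(\sqrt{dT(m\log(ed/m)+\beta\log(1/\delta))}\bigr)$.
\end{theorem}
Note that the choice $\gamma=\sqrt{m/(dT)}$ needs neither $\beta$ nor $\delta$. It gives $R_T\le5\sqrt{mdT}$. Against an oblivious environment, it also gives regret at most $9\sqrt{mdT}$ with probability $1-e^{-m/\beta}$.

\begin{proof}
The Bregman divergence of the regularizer is $\sqrt T\sum_i(\sqrt{y_i}-\sqrt{q_i})^2/\sqrt{q_i}$, and its range on $P$ is at most $2\sqrt{mdT}$. For $a\ge0$, the inequality $q-y\le2\sqrt q(\sqrt q-\sqrt y)$ gives
\[
a(q-y)-\sqrt T\,\frac{(\sqrt y-\sqrt q)^2}{\sqrt q}\le\frac{a^2q^{3/2}}{\sqrt T}.
\]
The standard analysis of the regularized leader therefore yields
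\[
\sum_{t\le n}\hl_t^\top(q_t-v)\le2\sqrt{mdT}+\frac1{\sqrt T}\sum_{t\le n}\sum_iq_{t,i}^{3/2}\hl_{t,i}^2 .
\]
We have $q_{t,i}\hl_{t,i}\le1$ and $V_{t,i}\ell_{t,i}=(x_{t,i}+\gamma)\hl_{t,i}\le(q_{t,i}+2\gamma)\hl_{t,i}$. Put $c_{t,i}=\sqrt{q_{t,i}/T}+2\gamma\le3$ and $Z_n=\sum_{t\le n}(\hl_t-\ell_t)$. Since $\sum_{t,i}c_{t,i}\le\sqrt{mdT}+2\gamma dT$, we obtain
\begin{equation}\label{eq:dec}
\hR_n(v)\le A+\sum_{t\le n}c_t^\top(\hl_t-\ell_t)+v^\top Z_n .
\end{equation}
Let $\E_t$ denote expectation given the past and $\ell_t$. As $\E_t[\hl_t]\le\ell_t$, the bound on $R_T$ follows.

For the tails, we start as in \citet{Neu15}. If $x_{t,i}>0$, then $y/(1+y)\le\log(1+y)$ implies $\gamma\hl_{t,i}\le\log(1+\gamma V_{t,i}\ell_{t,i}/x_{t,i})$. If $x_{t,i}=0$, then $\hl_{t,i}=0$. In both cases $\E_t[e^{\gamma\hl_{t,i}}]\le e^{\gamma\ell_{t,i}}$, and Jensen's inequality gives
\begin{equation}\label{eq:mgf}
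\E_t\bigl[e^{\alpha\gamma(\hl_{t,i}-\ell_{t,i})}\bigr]\le1\qquad\text{for all }\alpha\in[0,1].
\end{equation}
By Lemma~\ref{lem:round}, the process $\exp\bigl(\frac\gamma\beta\sum_{t\le n}\alpha_t^\top(\hl_t-\ell_t)\bigr)$ is then a supermartingale for all predictable $\alpha_t\in[0,1]^d$. Markov's inequality with $\alpha_t=(c_t+v)/4$ proves \eqref{eq:fixed}. Ville's inequality with $\alpha_t=c_t/3$ bounds the middle term of \eqref{eq:dec} by $3\beta\log(2/\delta)/\gamma$ for all $n$, with probability $1-\delta/2$.

To treat all $v$ at once, consider
\[
\Phi_n=\prod_i\Bigl(1+\frac md\,e^{\gamma Z_{n,i}}\Bigr)^{1/\beta}.
\]
By \eqref{eq:mgf} and Lemma~\ref{lem:round}, this is a supermartingale with $\Phi_0\le e^{m/\beta}$. Thus, with probability $1-\delta/2$, we have $\beta\log\Phi_n\le m+\beta\log(2/\delta)$ for all $n$. Every $v\in\Sw$ satisfies $\gamma v^\top Z_n\le\beta\log\Phi_n+m\log(d/m)$. Substituting into \eqref{eq:dec} proves \eqref{eq:all}.\qed
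\end{proof}

The next theorem shows that no decision set with equal-sized actions and $m\le d/16$ allows a smaller confidence term than matroids do.

\begin{theorem}\label{thm:lower}
Suppose that all actions have exactly $m\le d/16$ ones. Let $\lambda=\log(1/(4\delta))\ge32$ and $T\ge4d\lambda$. For every algorithm there is an oblivious environment in which $\max_v\hR_T(v)\ge\sqrt{dT\lambda}/16$ with probability at least $\delta$.
\end{theorem}
Repeating each coordinate of a matroid $j$ times multiplies $d$, $m$, $\beta$ and this lower bound by $j$. So the order $\sqrt{\beta dT\log(1/\delta)}$ is necessary for each $\beta=2j$.

\begin{proof}
Let $\bar x$ be the expected average action when all losses are independent fair coins. Let $\bar u$ be the average of $d$ actions that cover all coordinates, and put $y=(\bar x+\bar u)/2$. Since $y\in P$, some $v\in\Sw$ has $W=\sum_iv_i/y_i\ge d$. Set $\eps=\sqrt{\lambda/(16TW)}$ and $\theta_i=\eps v_i/y_i$. As $y_i\ge1/(2d)$, we have $\theta_i\le1/4$.

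Let $\mathbb P$ be the law of the game with independent Bernoulli losses of means $1/2-\theta_i$. Let $\mathbb Q$ be the same law, except that the observed losses are fair coins. The expected average action under $\mathbb Q$ is $\bar x\le2y$, so
\[
\mathrm{KL}(\mathbb Q\|\mathbb P)\le4T\sum_i\bar x_i\theta_i^2\le8T\eps^2W=\lambda/2 .
\]
Under $\mathbb Q$ we have $\hR_T(v)=\eps WT-\sum_t\theta^\top V_t+N$, where $N$ is a martingale with $\E[N^2]\le mT/2$. The sum has mean at most $2\eps mT\le\eps WT/8$. By the inequalities of Markov and Chebyshev, the event
\[
\hR_T(v)\ge\eps WT/2-\sqrt{2mT}
\]
has $\mathbb Q$-probability at least $1/2$, and its right side is at least $\sqrt{dT\lambda}/16$. By data processing, its $\mathbb P$-probability is at least $\frac14e^{-2\mathrm{KL}(\mathbb Q\|\mathbb P)}\ge\delta$.\qed
\end{proof}

\subsection{Running time}
We use the equivalence of optimization and separation \citep[Chapter~6]{GLS88}. Given the oracle, it lets us solve linear programs over $P$ with extra constraints, and optimize over the smallest face containing a given point, in polynomial time.

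To compute $x_t$, replace each square root by a piecewise linear interpolant with mesh of order $\gamma^4/d^2$. By strong convexity, the solution of the resulting linear program is close enough to $q_t$. To find an edge of a face, keep fixing a non-constant coordinate to a value that leaves at least two vertices. When this is no longer possible, exactly two vertices remain. Algorithm~\ref{alg} thus runs in time polynomial in $d$, $T$ and $1/\gamma$, although it calls the oracle more often than geometric resampling does.

\section{Improved bounds against oblivious environments}\label{sec:obl}
Fix integers $b,s\ge2$. A \emph{gate} of height $0$ is a single edge. A gate of height $h$ consists of $b$ parallel \emph{branches}, each of which is a series of $s$ gates of height $h-1$. Let $\Sw$ be the set of paths through a gate of height $H\ge1$, so that $m=s^H$ and $d=(bs)^H$.

\begin{theorem}\label{thm:obl}
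There are absolute constants $b,s,C$ and $c>0$ such that the following hold for every $H$.
\begin{enumerate}
\item[(a)] For every $T$, an algorithm running in time polynomial in $d$ and $T$ satisfies
\[
R_T\le C\,d^{-c}\sqrt{mdT}\,\log(dT)
\]
against every oblivious environment.
\item[(b)] For $T\ge d/m$, every algorithm has $R_T\ge\sqrt{mdT}/C$ against some non-oblivious environment.
\end{enumerate}
\end{theorem}

The proof of (a) has three ingredients, stated and proved after the theorem. Lemma~\ref{lem:sim} makes exploration cheap. Lemma~\ref{lem:eval} estimates the loss of the best path in a branch without finding that path. Lemma~\ref{lem:learn} uses these estimates to decide which few branches deserve to be learned.

We first fix some conventions. In the proof of (a), the loss of a path through a gate or branch is the \emph{average} loss of its edges. Let $B=b+1$, $\Lambda=\log(dT)$ and $\Delta=C_0\sqrt{T\Lambda}$. We choose $B$ large, then $s$, then $C_0$, and constants in $O(\cdot)$ may depend on these. ``With high probability'' (w.h.p.) means with failure probability at most $(dT)^{-C_1}$, where $C_1$ is large enough for a union bound over the polynomially many events below. We repeatedly use the following fact.

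\begin{quote}
(S) Let $a_t\in[0,1]$ be predictable, and observe $a_t$ with probability $w$ in each round. Then w.h.p.\ the importance-weighted estimate of $\sum_ta_t$ has error at most $\Delta/\sqrt w$ on every time interval.
\end{quote}
This is Freedman's inequality if $wT\ge\Lambda$. Otherwise $\Delta/\sqrt w>T$, and we use the estimate $0$. Finally, a loss sequence is \emph{$D$-tame} if, on every time interval, the total losses of any two paths through the same gate differ by at most $D$.

\begin{proof}[of Theorem~\ref{thm:obl}]
(a) Let $L^*$ be the total loss of the best path and put $\pi=10^{-H}$. Run the simulator of Lemma~\ref{lem:sim}. Up to failure events, which cost $O(1)$ in total, its training rounds have expected loss at most $\pi(L^*+D)$.

Let $\ell'$ be the virtual loss sequence with the training rounds set to zero. Apply (S) to each edge with $w=1-\pi$. W.h.p.\ $\ell'$ is $(D+2\Delta)$-tame, and its best path has loss $L'\le(1-\pi)L^*+\Delta$. Given the randomness of the simulator, $\ell'$ is a fixed sequence.

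Run the learner of Lemma~\ref{lem:learn} on $\ell'$ with channel $[0,\pi)$. In each non-training round, play its probe if $U_t<\pi$, and its output otherwise. Both are chosen before $U_t$ is drawn, so the expected loss of these rounds is at most $L'+\kappa_H/\sqrt\pi+O(\pi HD+1)$. The regret is therefore at most
\[
\frac{\kappa_H}{\sqrt\pi}+O(\pi HD+\Delta)=O\bigl(H^{5/2}(B/10)^{H/2}\sqrt T\Lambda\bigr)=O\bigl(2^{-H}b^{H/2}\sqrt T\Lambda\bigr).
\]
We multiply by $m$ to undo the averaging. Since $mb^{H/2}=\sqrt{md}$, this proves (a) with $c=1/\log_2(bs)$.

(b) Let $K=b^{H-1}$, $n=\lceil4T/K\rceil\le5T/K$ and $\eps=1/(60\sqrt n)$. Give each of the $Km/s$ gates $g$ of height $1$ an independent uniform sign $\sigma_g$. Until $g$ has been visited $n$ times, the edges of its first branch share a fresh Bernoulli loss with mean $1/2-\eps\sigma_g$ in each round. All other losses are $1/2$. At most a quarter of these gates are ever visited $n$ times.

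The comparator takes uniformly random branches at heights above $1$, independently of everything else. At height $1$ it takes the first branch exactly when $\sigma_g=1$. It passes through each $g$ with probability $1/K$. So its expected gain over the constant loss $1/2$ is at least $\eps mT(1/2-1/4)$.

Let $N_g\le n$ count the learner's plays of the first branch of $g$ while it is biased. The laws of the learner's history under $\sigma_g=\pm1$ have divergence at most $16n\eps^2$. Pinsker's inequality gives $\E[\sigma_gN_g]\le\sqrt2\,\eps n^{3/2}$, so the learner gains
\[
\eps s\sum_g\E[\sigma_gN_g]\le\sqrt2\,\eps^2mKn^{3/2}\le\eps mT/8 .
\]
Fixing the randomness of the environment and the comparator, we get $R_T\ge\eps mT/8\ge\sqrt{mdT/b}/1100$.\qed
\end{proof}

\subsection{Making exploration cheap}
The simulator closes branches whose losses drift away from the rest. As in \citet{BS12}, the margin gained from the drift pays for a restart.

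\begin{lemma}\label{lem:sim}
Let $\pi\in(0,1/2]$. There is a simulator that declares each round a training round independently with probability $\pi$, and defines virtual losses on the network with $B$ branches per gate, with the following properties.
\begin{enumerate}
\item Every virtual path can be played as a real path that has the same loss and reveals its virtual edge losses.
\item The virtual losses of a round are determined before its coin is tossed, and do not depend on the actions in non-training rounds. Training rounds play a virtual path drawn from a fixed distribution.
\item W.h.p.\ the virtual losses are $D$-tame with $D=O(H^{3/2}\Delta\sqrt{B^H/\pi})$, and some virtual path has total loss at most $L^*$.
\end{enumerate}
\end{lemma}
\begin{proof}
Each real gate $g$ has its own copy $A_g$ of Algorithm~\ref{alg}, which draws a fresh \emph{proposal} in every round. An edge proposes itself. Let $A_{g,k}$ be the concatenation of the proposals of the gates in branch $k$ of $g$. A gate is \emph{open} while no branch containing it has been closed.

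The virtual network has an extra branch $0$ in every gate. To play a virtual path, descend from the root. Whenever the path takes branch $0$ or a closed branch of a gate $g$, follow the proposal of $A_g$, and assign the loss of that proposal to all virtual edges in the branch. All other edges keep their real losses.

In a training round, draw $h$ uniformly from $\{0,\dots,H\}$. Take uniformly random branches at heights above $h$, and branch $0$ from there on. Update $A_g$ in the open gates of height $h$ on this path. An open gate of height $h$ is thus trained with probability $w_h=\pi B^{h-H}/(H+1)$. Properties 1 and 2 are immediate.

Let $r=C_2\Delta\sqrt{(H+1)B^H/\pi}$ for a large constant $C_2$. We claim that w.h.p., while $g$ is open:
\begin{itemize}
\item its training rounds estimate the cumulative loss of $A_g$ to within $r$;
\item each run of $A_g$ has regret at most $r$ against all real paths through $g$, on every prefix of the run, counting all rounds.
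\end{itemize}
The first claim is (S). The second is trivial if $r\ge T$. Otherwise $g$ is w.h.p.\ trained at most $2w_hT$ times. By \eqref{eq:all}, tuned for this horizon, the regret on those rounds is $O(\sqrt{b^hw_hT\Lambda})$. Divide by $w_h$, and apply (S) to the proposals and to each edge.

Close branch $k$ of $g$ after the first round in which the estimated cumulative losses of $A_g$ and $A_{g,k}$ differ by more than $(2b+4)r$, and then restart $A_g$. Each $A_g$ has at most $b+1$ runs, so its regret is at most $(b+1)r$.

Until branch $k$ is closed, the true cumulative losses of $A_g$ and $A_{g,k}$ differ by at most $(2b+6)r+1$. Afterwards the branch follows $A_g$. By induction on $h$, every virtual path through an open gate $g$ of height $h$ has cumulative loss within $h((2b+6)r+1)$ of that of $A_g$. Inside a closed branch or a branch $0$, all edges have equal losses. This proves tameness.

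Finally, let $v$ be a real path through a gate $g$ that stays open, and let $k$ be its branch. We show by induction that some virtual path through $g$ does at least as well. If $k$ is never closed, apply the hypothesis to the gates in $k$. Suppose it is closed after round $\tau$. Up to $\tau$, both $A_g$ and $A_{g,k}$ have regret at most $(b+1)r$ against $v$, and their losses differ by more than $(2b+2)r$. So one of them beats $v$ by $(b+1)r$, which covers the regret of $A_g$ after $\tau$. Following either of them until $\tau$ and $A_g$ afterwards is a virtual path.\qed
\end{proof}

\subsection{Estimating the best loss of a branch}
From now on, the network has $B$ branches per gate and its losses are fixed. Let $U_1,U_2,\dots$ be independent and uniform on $[0,1)$. A \emph{channel} is an interval $J\subseteq[0,1)$. A routine running on a gate with channel $J$ names a path through the gate, its \emph{probe}, for each $u\in J$ before $U_t$ is drawn. If $U_t\in J$, it sees the losses on the corresponding probe.

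A routine may hand disjoint subchannels to subroutines on different branches. On a branch, a routine runs as $s$ independent copies, one for each gate, all with the same channel. Idle channels probe a fixed path. Channels are split in a predetermined way, and never when shorter than $1/T$, so there are polynomially many channels and routines.

Estimating all $B$ branches of a gate would multiply the error by $\sqrt B$ at each height. We save a factor of $10$ by extrapolating from a sample of branches. The extrapolation is in the spirit of \citet{OSW16}. That an optimal value can be cheaper to estimate than an optimal action was observed, for contextual bandits, by \citet{KVB20}.

\begin{lemma}\label{lem:eval}
Let $\nu_h=(\sqrt B/10)^h\Delta$. Given a channel of length $w$ and a branch made of gates of height $h$, there is an evaluator that probes a fixed path for each $u$ and has the following guarantee. W.h.p., for all $t$, it estimates the least loss of a path in the branch, from its starting round to round $t$, with error $O(\nu_h\sqrt{\Lambda/w})$.
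\end{lemma}
\begin{proof}
Condition on values of the $U_t$ for which (S) holds for all edges and channels, and fix the time interval. Expectations below are over the evaluator's own coins, which are drawn once at its start.

Let $G=10^6$, and let $B$ be a large multiple of $G$. There is a finitely supported function $\chi$ on $\{0,1,2,\dots\}$ such that
\begin{equation}\label{eq:chi}
\bigl|\E[\chi(\mathrm{Poisson}(\lambda))]-e^{-G^2\lambda}\bigr|\le1/G\qquad\text{for all }\lambda\ge0 .
\end{equation}
Indeed, the Laguerre polynomials satisfy $|L_n(\lambda)|\le e^{\lambda/2}$ and $e^{-a\lambda}=\sum_na^n(1+a)^{-n-1}L_n(\lambda)$ \citep{Sze75}. Take $a=G^2-1$, truncate the series, and write the result as $\sum_x\chi(x)\lambda^x/x!$.

Put $\Gamma=29(B+1+2\|\chi\|_\infty)$. By induction on $h$, we construct an estimate $\hat f$ of the least loss $f$ through a gate of height $h$ such that
\begin{equation}\label{eq:ind}
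|\E[\hat f]-f|\le\nu_h/\sqrt w,\qquad\|\hat f-f\|_{L^2}\le\Gamma\nu_h/\sqrt w .
\end{equation}
For an edge this is (S). If $wT<\Lambda$, the estimate $0$ works at any height. For a branch we average the $s$ independent estimates of its gates. If $s\ge\Gamma^2$, then \eqref{eq:ind} implies that this average has $L^2$ error at most $2\nu_h/\sqrt w$. By Chebyshev's inequality, it is \emph{accurate}, meaning within $2\nu_h/\sqrt w$, except with probability $\Gamma^2/s$.

Now take a gate of height $h\ge1$ whose branches have least losses $f_k$. Set
\[
q=B/G,\qquad\eps=2\nu_{h-1}\sqrt{2B/w},\qquad\eps'=\eps/1000,\qquad\sigma=8\eps'/\log B .
\]
Use half of the channel to estimate all $B$ branches, with accuracy $\eps$, and let $z$ be the smallest estimate. Use the other half to estimate $q$ independently and uniformly drawn branches, with accuracy $\eps'$, obtaining $y_1,\dots,y_q$. Draw independent standard exponential variables $\eta_j$, and output
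\[
\hat f=z-\eps+\int_{z-\eps}^{z+\eps}\chi(X_\theta)\,d\theta,\qquad X_\theta=\#\{j:y_j-\sigma\eta_j\le\theta\}.
\]
Since $\|z-f\|_{L^2}\le B\eps$ and $\eps\le29\nu_h/\sqrt w$, the second bound of \eqref{eq:ind} holds.

For the first bound, replace each inaccurate branch estimate by its true value. The second bound still holds, so by Cauchy--Schwarz this changes $\E[\hat f]$ by at most $2\Gamma\sqrt{2B\Gamma^2/s}\,\nu_h/\sqrt w$. This is below $\eps'$ when $s$ is large. After the replacement, $|z-f|\le\eps$, and $X_\theta$ is independent of $z$. It is a sum of $q$ independent indicators. Because $e^{\eps'/\sigma}=B^{1/8}$, their means $\phi_j$ are all within a factor $B^{1/8}$ of
\[
\frac1B\sum_k\min\{1,e^{(\theta-f_k)/\sigma}\}.
\]
Let $\lambda=\sum_j\phi_j$, so that $\phi_j\le B^{1/4}\lambda/q$. If $\lambda\le B^{1/4}$, Le Cam's inequality puts $X_\theta$ within total variation $\sum_j\phi_j^2\le GB^{-1/4}$ of $\mathrm{Poisson}(\lambda)$. If $\lambda>B^{1/4}$, Chebyshev's inequality shows that both variables fall in the support of $\chi$ with probability tending to $0$ as $B$ grows. Hence, for large $B$, \eqref{eq:chi} gives
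\[
\bigl|\E[\chi(X_\theta)]-e^{-G^2\lambda}\bigr|\le2/G .
\]
If $\theta\ge f+\eps'$, every draw of the best branch is counted, so $\lambda\ge1/G$. If $\theta\le f-17\eps'$, then $\phi_j\le B^{-2}$, so $\lambda\le1/B$. In both cases $e^{-G^2\lambda}$ is within $1/G$ of the indicator of $\theta<f$. Integrating this indicator in place of $\chi(X_\theta)$ would give exactly $f$. The total bias is thus at most
\[
6\eps/G+18\eps'+\eps'\le20\eps'\le\nu_h/\sqrt w ,
\]
which completes the induction. The evaluator outputs the median of $O(\Lambda)$ independent branch estimates, run on equal disjoint subchannels.\qed
\end{proof}

\subsection{Learning from the estimates}
The last step improves a sequence of paths by repeatedly trying out one promising branch. A related use of small pools of candidates appears in memory-bounded prediction \citep{PZ23}.

\begin{lemma}\label{lem:learn}
Suppose that the losses are $D$-tame and the best path has loss $L'$. Let $\kappa_h=C_3\sqrt{B\Lambda}\,\nu_h$ for a large constant $C_3$. Given a channel of length $w$, there is a learner that outputs a path in every round, with expected total loss at most $L'+\kappa_H/\sqrt w+1$. W.h.p., for every $u$, its probes have total loss at most $L'+3HD$.
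\end{lemma}
\begin{proof}
We may assume that $D\le T$. Besides evaluators, we use two tools. A \emph{meter} probes a given sequence of paths and estimates its loss by (S). A \emph{mixer} runs exponential weights with rate $\sqrt{w'/T}$ on two sequences that are metered on channels of length $w'$. By the usual bound for exponential weights, (S) and Azuma's inequality, its loss on every prefix is w.h.p.\ at most that of the better input plus $O(\Delta/\sqrt{w'})$.

For the analysis, we repair every run of a tool whose guarantee fails, in the order in which the tools feed into each other. A faulty estimate is replaced by the exact value. A faulty mixer is replaced by the sequence that follows the better input up to and including the current round, which never does worse than either input. W.h.p.\ nothing is repaired. In the repaired process all guarantees hold surely, so we may fix the $U_t$ and the coins of the tools. The only randomness left is in the independent triples drawn below.

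By induction on $h$, we construct a learner for a gate of height $h$. For any starting round and any later round $t$, its regret $\rho$ on that interval will satisfy
\begin{equation}\label{eq:goal}
\E[\max\{\rho,0\}]\le\kappa_h/\sqrt w .
\end{equation}
This is trivial for an edge, and it passes from gates to branches by averaging. For $h\ge1$, give half of the channel to evaluators of the $B$ branches. Their errors are at most $\kappa_{h-1}/\sqrt w$. Let $f_k(t)$ be the least loss in branch $k$ from the start to round $t$, and let $M=\lceil\log_2B\rceil+1$.

\smallskip\emph{One stage.} A stage turns a sequence of paths $A$ into a new sequence $A'$. It has three channels of length $w'$ and a step $a\ge18\xi$, where $\xi=\kappa_{h-1}/\sqrt{w'}\ge1$ bounds the error of every tool. The first channel meters $A$. The \emph{lead} of branch $k$ at time $t$ is the cumulative loss of $A$ minus $f_k(t)$, and we know it to within $2\xi$. The branch \emph{reaches level $i$} when its estimated lead is first at least $ia$.

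Draw $i$ uniformly from $\{1,\dots,M\}$, then $i'$ from $\{0,\dots,M-1\}$, then $r$ from $\{1,\dots,2^{i'}\}$. Follow $A$ until the $r$th branch reaches level $i$, breaking ties by index. Then start a learner on that branch with the second channel, meter it with the third, and mix it with $A$. Once its estimated advantage over $A$ is at least $a/2$, return to $A$ for good.

Let $\rho$ and $\rho'$ be the regrets of $A$ and $A'$ at time $t$. The guarantee of the mixer gives $\rho'\le\rho+\xi$ in all cases. We claim that, given $A$,
\begin{equation}\label{eq:stage}
\rho\ge(M+2)a\quad\Longrightarrow\quad\mathbb P[\rho'\le\rho-a/3]\ge\frac1{8M^2}.
\end{equation}
Let $N_i$ count the branches that reach level $i$ by time $t$. Then $N_1\le B$ and $N_{M+1}\ge1$, so $N_{i+1}\ge N_i/2$ for some $i\le M$. With probability $1/M^2$ we draw this $i$ and the $i'$ with $2^{i'-1}<N_i\le2^{i'}$. Then, with probability at least $1/4$, the chosen branch $k$ reaches level $i$ at some time $\tau$ and level $i+1$ at some time $\tau'\le t$.

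A lead grows by at most $1$ per round, so the lead of $k$ rises by at least $a-5\xi$ between $\tau$ and $\tau'$. The least loss in branch $k$ on $(\tau,\tau']$ is at most $f_k(\tau')-f_k(\tau)$. The times $\tau$ and $\tau'$ do not depend on the triples of the new learner. By \eqref{eq:goal} and Markov's inequality, its regret on $(\tau,\tau']$ is at most $2\xi$ with probability at least $1/2$. In that case its estimated advantage at $\tau'$ is at least $a-9\xi\ge a/2$. So the stage returns to $A$ by time $\tau'$, having gained at least $a/2-3\xi\ge a/3$. This proves \eqref{eq:stage}.

\smallskip\emph{Chaining the stages.} Phase $j\ge0$ consists of $n_j=48(j+1)M^2(M+4)$ stages, with channel length $w_j=w/(12n_j2^j)$ and step $a_j=2^ja_0$. All phases together fit in the remaining half of the channel. Choose $a_0=C_4M^{9/2}\kappa_{h-1}/\sqrt w$, with an absolute constant $C_4$ so large that $n_j\kappa_{h-1}/\sqrt{w_j}\le a_j$ for all $j$. Then phase $j$ adds at most $a_j$ to the regret. Put $y_j=(M+3)a_j$.

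Begin with a fixed path, whose regret is at most $D$. If $D\le y_0$, output this path. Otherwise apply phases $J,J-1,\dots,0$, where $J$ is the least index with $2y_J\ge D$. All stages run simultaneously, each taking the output of the previous one as its input.

Say that phase $j$ \emph{fails} if the regret at time $t$ is at most $2y_j$ before it and exceeds $y_j$ after it. In that case the regret was at least $(M+2)a_j$ before each of its stages, and fewer than $3(M+4)$ stages made the gain in \eqref{eq:stage}. Split the phase into $2(j+1)$ groups of $24M^2(M+4)$ stages. A binomial variable is at least its mean with probability at least $1/2$ when that mean is an integer. So phase $j$ fails with probability at most $4^{-j-1}$.

If no phase fails, the final regret is at most $y_0$. If $j$ is the first phase to fail, it is at most $3y_j$. Hence
\[
\E[\max\{\rho,0\}]\le y_0+\sum_{j\ge0}4^{-j-1}\cdot3y_j\le3y_0=3C_4(M+3)M^{9/2}\frac{\kappa_{h-1}}{\sqrt w}.
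\]
For large $B$, the factor $3C_4(M+3)M^{9/2}$ is below $\sqrt B/10$. This proves \eqref{eq:goal}.

\smallskip\emph{The probes.} Since $\sum_{j\le J}a_j\le D$, the output of every stage loses at most $D$ more than the initial fixed path. For a given $u$, the probes form one of the following sequences:
\begin{itemize}
\item a fixed path, or the input of a stage;
\item a fixed path followed by the outputs of a learner on a branch;
\item a fixed path followed by the probes of a learner on a branch.
\end{itemize}
Let $c_h$ bound their excess loss over any fixed path through the gate. Tameness gives $c_h\le2D+\max\{D,c_{h-1}\}$, and $c_0=0$. Thus $c_H\le3HD$.\qed
\end{proof}

\section{Conclusions and open problems}
We have shown that the minimax bound $\sqrt{mdT}$ can be improved in two ways. Sampling along the edges of the decision polytope lowers the confidence term to $\sqrt{\beta dT\log(1/\delta)}$ on every decision set, and this is optimal for matroids. Against oblivious environments, the leading term itself can be lowered by a polynomial factor, even on a set whose coordinates are all alike.

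Edge length does not capture everything. The perfect matching polytope has edges of length up to $2m$, so Theorem~\ref{thm:main} gives no gain there, and we do not know the optimal confidence term for matchings. The exponent in Theorem~\ref{thm:obl} comes from crude choices of $b$ and $s$, and the largest possible gap between oblivious and non-oblivious environments is unknown.

The main open problem is to determine the regret against oblivious environments on a general decision set. By Theorem~\ref{thm:obl}, it cannot be read off from any analysis that also covers non-oblivious environments. Our proof suggests that it is governed by the cost of estimating optimal values, which can be far smaller than the cost of finding optimal actions.

\end{document}
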